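\documentclass[a4paper,onecolumn,aps,prl]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eq}[1]{\begin{equation}#1\end{equation}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An infinite hierarchy of relaxation times in the full counting statistics\\ of fermions released into an anharmonic trap}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ non-interacting fermions in one dimension, with $\hbar=1/N$, released from the ground state of a polynomial trap into a different single-well polynomial trap of degree at least four. For a fixed subsystem we determine the extensive part of the full counting statistics and of the entanglement entropies on all polynomial time scales. It is stationary in each window $N^{k-1}\ll t\ll N^k$, where it is described by an operator whose phases form a random polynomial of degree $k$. For subsystems near the edge of the region reached by the gas, we prove that all these plateaus of the counting statistics differ from one another and from the long-time limit. Equilibration therefore takes longer than any power of $N$. The latter conclusion also holds for a displaced convex trap and any half-line that cuts a partly filled orbit. The first $m$ cumulants are equilibrated at polynomial times $t\gg N^{d(m)}$, where $d(m)$ is the largest degree of a Prouhet--Tarry--Escott solution of size $m$. For suitable quenches and subsystems this exponent cannot be lowered.
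\end{abstract}

\maketitle

Cold Fermi gases can now be imaged atom by atom, so that the distribution of the particle number in a region of space can be measured directly \cite{Dixmerias}. This distribution, the full counting statistics (FCS), probes correlations of all orders. For free fermions it also fixes the entanglement entropies of the region \cite{CMV}.

In the ground state of a one-dimensional trap the FCS is well understood. Eisler \cite{Eisler} found that its bulk and edge scaling limits are those of the Gaussian unitary ensemble for a broad class of potentials. Deleporte and Lambert proved this universality and obtained the fluctuations on macroscopic scales \cite{DL1,DL2,DL3}. Ref.~\cite{Eisler} also raises the question of the FCS after the gas is released, which for harmonic potentials reduces to a rescaling \cite{Vicari}.

Much less is known about the dynamics for other potentials. The density profile of a freely expanding cloud was computed in Ref.~\cite{LK}, and quantum hydrodynamics describes fluctuations on the classical time scale \cite{RCDD}. For release into a second, anharmonic trap, one-body observables were found to relax to a generalized Gibbs ensemble (GGE) \cite{KMM,DLMS}. Dean, Le Doussal, Majumdar and Schehr \cite{DLMS} also gave the many-point correlations in the diagonal approximation, and left their relation to the GGE open. For homogeneous lattice fermions, infinite-time averages of the entanglement are described by random phases \cite{LLT} and are not captured by the GGE for macroscopic subsystems \cite{YGC}. These works do not say when the FCS of a trapped gas reaches its long-time limit, or what it looks like on the way.

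We answer both questions, to leading order in $N$, for release into an anharmonic single-well polynomial trap. The FCS has an explicit limit on every time scale $N^k$ and is stationary between consecutive scales (Theorem~\ref{th:limit}). The worst-case relaxation time of its first $m$ cumulants is fixed by a classical Diophantine problem (Theorem~\ref{th:pte}). For subsystems near the edge of the gas all the plateaus are different (Theorem~\ref{th:edge}). For a displaced convex trap and a half-line cutting a partly filled orbit, none of them is the long-time limit (Theorem~\ref{th:shift}).

The time scales themselves are the revival and superrevival times known from single wave packets \cite{AP,BK}. Here they govern extensive quantities of a many-body state. Because the FCS involves only positions, the statements about it also hold for the Tonks--Girardeau gas \cite{Girardeau}.

\medskip

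We set $\hbar=1/N$ and consider
\eq{
H_0=-\frac{\hbar^2}{2}\frac{\dd^2}{\dd x^2}+V_0(x),\qquad
H=-\frac{\hbar^2}{2}\frac{\dd^2}{\dd x^2}+V(x).
}
The following assumptions are in force throughout. The potentials are real polynomials tending to $+\infty$ as $|x|\to\infty$, and $V_0-V$ is not constant. The final trap has degree $p\ge4$, with $V(0)=0$ and $xV'(x)>0$ for $x\ne0$. The subsystem $A$ is a fixed finite union of intervals, possibly unbounded. In these units the classical periods are of order one. If both potentials are multiples of $x^p$, the choice $\hbar=1/N$ is just a rescaling of the problem with $\hbar=1$.

Let $P$ project on the $N$ lowest states of $H_0$, and let $U=\ee^{-itH/\hbar}$. The overlap matrix is the restriction of $PU^*1_AUP$ to the range of $P$. Its eigenvalues $\zeta_1,\dots,\zeta_N\in[0,1]$ give the FCS and the R\'enyi entropies \cite{CMV},
\eq{
\chi(\lambda,t)=\langle\ee^{i\lambda N_A}\rangle=\prod_{n=1}^N\left[1+(\ee^{i\lambda}-1)\zeta_n\right],\qquad
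S_q=\frac{1}{1-q}\sum_{n=1}^N\ln\left[\zeta_n^q+(1-\zeta_n)^q\right],
}
with $q\to1$ giving the von Neumann entropy. We study the probability measure $\nu^N_t=N^{-1}\sum_n\delta_{\zeta_n}$. Its weak convergence implies convergence of $N^{-1}\ln\chi$ for $|\lambda|<\pi$, of $S_q/N$ for all $q>0$, and of the scaled cumulants $\kappa_m/N$. The first $m$ scaled cumulants and the first $m$ moments of $\nu^N_t$ are related by a fixed invertible triangular matrix. Different limit measures therefore mean different counting statistics.

The limits are expressed through the classical orbits of $h=\xi^2/2+V(x)$. Let $I>0$ and $\theta\in\TT=\mathbb{R}/2\pi\ZZ$ be action and angle, with $\theta=0$ at the right turning point. Then $x(I,\theta)$ is even in $\theta$ and decreasing on $[0,\pi]$. The energy $E(I)$ is real analytic and grows like $I^{2p/(p+2)}$. It is not a polynomial, so each of its derivatives has only isolated zeros in $(0,\infty)$.

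The initial Fermi sea $\Omega$ is the closure of $\{\xi^2/2+V_0<\mu\}$, where $\mu$ is chosen to make its area $2\pi$. On each orbit we mark the occupied part and the counted part,
\eq{
\Omega_I=\{\theta:(I,\theta)\in\Omega\},\qquad A_I=\{\theta:x(I,\theta)\in A\}.
}
Up to finitely many points, $\Omega_I$ is given by $(V_0-V)(x(I,\theta))\le\mu-E(I)$. Both sets are thus finite unions of arcs, symmetric under $\theta\to-\theta$. We write $|S|$ for the normalized measure of $S\subset\TT$.

For a bounded function $u$ on $\TT$, put $\hat u(j)=\int u(\theta)\ee^{ij\theta}\dd\theta/2\pi$, and let $\Pi_u$ be the operator on $\ell^2(\ZZ)$ with matrix $\hat u(j-l)$. For $u=1_S$ we write $\Pi_S$. This is the projection on the sequences \emph{with spectrum in $S$}, that is, on superpositions of the waves $\ee^{ij\theta}$ with $\theta\in S$. Given phases $\Phi_j$, we define
\eq{
\Gamma(S,S')=\Pi_S\,D\,\Pi_{S'}D^*\,\Pi_S,\qquad D=\mathrm{diag}(\ee^{i\Phi_j}).
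}
For an integer $k\ge1$ and $\tau\ge0$ we use the random phases
\eq{
\Phi_j=\alpha_0+\alpha_1j+\dots+\alpha_kj^k-\tau\,\frac{E^{(k+1)}(I)}{(k+1)!}\,j^{k+1},
\label{eq:phases}}
where the $\alpha_i$ are independent and uniform on $\TT$. We refer to the case $\tau=0$ as \emph{plateau $k$}. We also use \emph{independent phases}, meaning that the $\Phi_j$ themselves are independent and uniform.

In all cases $\ee^{i\Phi_j}$ is a stationary sequence. Hence $\cT X=\EE X_{00}$ is a normalized trace on the algebra of shift-covariant random operators \cite{PF}. We define a probability measure $\nu$ on $[0,1]$ by
\eq{
\int f\,\dd\nu=\int_0^\infty\dd I\;\cT f\big(\Gamma(A_I,\Omega_I)\big)
\qquad\text{for bounded $f$ with } f(0)=0.
\label{eq:nu}}
This gives $(0,1]$ a mass of at most $\int|\Omega_I|\dd I=1$, and the remainder is placed at $0$. The measure is denoted by $\nu_{k,\tau}$ for the phases (\ref{eq:phases}), by $\nu_k=\nu_{k,0}$ on plateau $k$, and by $\nu_\infty$ for independent phases.

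\begin{theorem}\label{th:limit}
(a) Let $k\ge1$. If $t/N^{k-1}\to\infty$ and $t/N^k\to\tau\in[0,\infty)$ as $N\to\infty$, then $\nu^N_t\to\nu_{k,\tau}$ weakly.

(b) Let $T_N$ grow faster than every power of $N$, and let $t$ be uniformly distributed on $[0,T_N]$. Then $\nu^N_t\to\nu_\infty$ weakly in probability.
\end{theorem}

Thus $\nu_k$ describes the whole window $N^{k-1}\ll t\ll N^k$, with no time average, and $\nu_\infty$ is the equilibrium. The proof needs one estimate on exponential sums.

\begin{lemma}\label{lem:sum}
Let $J$ be a compact interval and $w$ a continuous function on it. Let $\psi_N$ be real functions converging in $C^\infty$ near $J$ to an analytic function $\psi$ that is not a polynomial. If $\Lambda\to\infty$ and $\Lambda=O(N^K)$ for some $K$, then
\[
N^{-1}\sum_{n/N\in J}w(n/N)\,\ee^{i\Lambda\psi_N(n/N)}\to0 .
\]
\end{lemma}

\begin{proof}
It suffices to take $w=1$ on a compact subinterval where $\psi''\ne0$. We use induction on the integer $K$. If $\Lambda=O(N)$, van der Corput's second-derivative test \cite{GK} bounds the sum by $C(\Lambda^{1/2}+N\Lambda^{-1/2})=o(N)$. Passing to subsequences, it remains to treat $\Lambda/N\to\infty$. For each integer $s\ge1$, the induction hypothesis applies to $\Lambda/N$ and the functions $N[\psi_N(\cdot+s/N)-\psi_N]\to s\psi'$. So every differenced sum is $o(N)$, and van der Corput's difference inequality \cite{GK} gives the claim.
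\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
It is enough to prove convergence of the moments $N^{-1}\Tr(1_AUPU^*)^m$. Let $\Op$ be the standard (left) quantization, and put $\|X\|_N^2=N^{-1}\Tr X^*X$. We use the symbolic and functional calculus \cite{Zworski}, in particular
\eq{
\|\Op(b)\|_N^2=\frac1{2\pi}\int|b|^2,\qquad
\limsup_N\|\Op(b)\|\le\sup|b|,\qquad
N^{-1}\Tr P\,\Op(b)\to\frac1{2\pi}\int_\Omega b .
\label{eq:calc}}
The first relation holds for all $b\in L^2$, and the other two for $b\in C_c^\infty$. We also use the Bohr--Sommerfeld rule to all orders \cite{HR,CdV}. It provides smooth functions $e_0=E,e_1,e_2,\dots$ such that the eigenvalues of $H$ satisfy
\eq{
E_n=\sum_{s\le M}N^{-s}e_s(n/N)+O(N^{-M-1})
\label{eq:bs}}
for every $M$, uniformly for $n/N$ in compact subsets of $(0,\infty)$.

\emph{Step 1: smoothing.} Take $\vartheta\in C_c^\infty(\mathbb{R})$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $h(\Omega)$. By (\ref{eq:calc}) and the functional calculus, $\|(1-\vartheta(H))P\|_N\to0$. Since $\vartheta(H)$ commutes with $U$, we may replace $1_A$ by $1_A\vartheta(H)$ in the moments. For $a,b\in C_c^\infty$ the same relations give
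\[
\|1_A\vartheta(H)-\Op(a)\|_N^2\to\frac1{2\pi}\int|1_A\vartheta(h)-a|^2,\qquad
\|P-\Op(b)\|_N^2\to\frac1{2\pi}\int|1_\Omega-b|^2 .
\]
Choose $a$ and $b$ bounded by one so that both limits are below $\epsilon^2$. We can take them to be even trigonometric polynomials $a_I(\theta)$, $b_I(\theta)$, with coefficients that are smooth in $I$ and supported in the interior of a compact interval $J\subset(0,\infty)$.

By H\"older's inequality, substituting $\Op(a)$ and $\Op(b)$ changes the $m$th moment by at most $C_m\epsilon+o(1)$, uniformly in $t$. The same inequality for the trace $\int\dd I\,\cT$ shows that substituting $\Pi_{a_I}$ and $\Pi_{b_I}$ changes the moment $\int\dd I\,\cT(\Pi_{A_I}D\Pi_{\Omega_I}D^*)^m$ of (\ref{eq:nu}) by at most $C_m\epsilon$. It is therefore enough to compare the smoothed expressions.

\emph{Step 2: the energy basis.} The eigenfunctions $\varphi_n$ of $H$ can be chosen so that, for $n/N$ in a neighborhood of $J$,
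\eq{
\Op(b)\varphi_n=\sum_j\hat b_{n/N}(j)\,\varphi_{n+j}+O(\hbar),
\label{eq:toep}}
and likewise for $a$. This Toeplitz structure was used for ground states in Ref.~\cite{DL2}, and we recall the reason for it. Let $g$ be $\ee^{i\theta}$ times a cutoff in $I$ that equals one near $J$. Then $[H,\Op(g)]=\hbar\,\Op(E'(I)g)+O(\hbar^2)$. Hence $\Op(g)\varphi_n$ has norm $1+O(\hbar)$, and $(H-E_{n+1})\Op(g)\varphi_n=O(\hbar^2)$. The level spacing is of order $\hbar$, so we can fix the phases recursively to get $\Op(g)\varphi_n=\varphi_{n+1}+O(\hbar)$. Now (\ref{eq:toep}) follows, because $b$ is a polynomial in $g$, $\bar g$ and functions of $I$.

The levels with $n/N\notin J$ contribute $o(1)$ to the normalized trace, by the functional calculus. The other levels give a sum over finitely many \emph{paths}, that is, integers $j_1,l_1,\dots,j_m,l_m$ with $l_0=l_m=0$. The weight of a path is
\eq{
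w(u,v)=\prod_{i=1}^m\hat u(l_{i-1}-j_i)\,\hat v(j_i-l_i).
\label{eq:weight}}
Up to $o(1)$, uniformly in $t$, a path contributes
\eq{
N^{-1}\sum_n w(a_{n/N},b_{n/N})\,\ee^{-it\omega_n},\qquad
\omega_n=N\sum_{i=1}^m(E_{n+j_i}-E_{n+l_i}).
\label{eq:path}}
For the random operators one has exactly
\eq{
\cT(\Pi_uD\Pi_vD^*)^m=\sum_{\rm paths}w(u,v)\;\EE\exp\Big[i\sum_{i=1}^m(\Phi_{j_i}-\Phi_{l_i})\Big]
\label{eq:model}}
whenever $u$ and $v$ are trigonometric polynomials.

\emph{Step 3: dephasing.} We compare the two expressions path by path. Put
\eq{
\Delta_s=\sum_{i=1}^m\left(j_i^{\,s}-l_i^{\,s}\right).
}
If the multisets $\{j_i\}$ and $\{l_i\}$ coincide, there is no phase and (\ref{eq:path}) is a Riemann sum. Otherwise let $r\ge1$ be the least index with $\Delta_r\ne0$. By (\ref{eq:bs}) and Taylor's formula,
\eq{
\omega_n=N^{1-r}\psi_N(n/N)+O(N^{-M}),\qquad \psi_N\to\Delta_rE^{(r)}/r!\quad\text{in }C^\infty,
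\label{eq:omega}}
with $M$ as large as we wish.

In case (a), set $\Lambda=tN^{1-r}$. If $r\le k$, then $\Lambda\to\infty$ and (\ref{eq:path}) tends to zero by Lemma~\ref{lem:sum}. The corresponding expectation in (\ref{eq:model}) vanishes on averaging over $\alpha_r$. If $r>k$, the phase factor in (\ref{eq:path}) converges uniformly to $\exp[-i\tau\Delta_{k+1}E^{(k+1)}(I)/(k+1)!]$ at $I=n/N$. This is exactly the expectation in (\ref{eq:model}).

In case (b), restrict $n/N$ to a compact interval where $E^{(r+1)}\ne0$. Finitely many such intervals cover all but an arbitrarily small part of $J$. On each of them (\ref{eq:omega}) gives $|\omega_n-\omega_{n'}|\ge cN^{-r}$ for $n\ne n'$. The time average of the squared modulus of (\ref{eq:path}) is then $O(1/N+N^r/T_N)\to0$. Only coinciding multisets survive, as in (\ref{eq:model}) with independent phases.
\end{proof}

The simplest application is the variance. For $m=2$, the paths with $\Delta_1=0$ have $l_1=j_1+j_2$ and $\Delta_2=-2j_1j_2$. For $t\to\infty$ with $t/N\to\tau$ we obtain
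\eq{
\frac{\kappa_2}{N}\to\int\dd I\sum_{j,l}\big|\hat 1_{A_I}(j)\big|^2\,\big|\hat 1_{\Omega_I}(l)\big|^2
\left[1-\cos\big(\tau E''(I)jl\big)\right].
}
The variance is thus subextensive on the first plateau. On all later ones
\eq{
\frac{\kappa_2}{N}\to\int\dd I\,\rho(1-\rho)\,\sigma(1-\sigma),\qquad \rho=|\Omega_I|,\quad\sigma=|A_I| .
}
The GGE replaces $P$ by its diagonal part in the basis $\varphi_n$, and hence $\Pi_{\Omega_I}$ by the number $\rho$. It predicts $\int\dd I\,\rho(1-\rho)\sigma$, which misses the factor $1-\sigma$.

\medskip

Higher cumulants involve longer paths, whose phases can cancel to higher order. Let $d(m)$ be the largest $d$ for which two different multisets of $m$ integers have $\Delta_1=\dots=\Delta_d=0$. Finding $d(m)$ is the Prouhet--Tarry--Escott problem \cite{Borwein}. For example, $\{1,5,6\}$ and $\{2,3,7\}$ have $\Delta_1=\Delta_2=0$. The function $d(m)$ is nondecreasing and unbounded, and $d(m)\le m-1$. Equality is known for $m\le10$ and $m=12$, and is conjectured in general.

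\begin{theorem}\label{th:pte}
(a) If $t/N^{d(m)}\to\infty$ and $t$ is bounded by a power of $N$, then $\kappa_1/N,\dots,\kappa_m/N$ converge to the values given by $\nu_\infty$.

(b) Let $m\ge2$ and $V=x^p/p$. There are $V_0$, $A$ and $\tau>0$ such that, at $t=\tau N^{d(m)}$, at least one of these quantities converges to a different value.
\end{theorem}

In the worst case the variance therefore relaxes on the scale $N$, the third cumulant on the scale $N^2$, and the fourth on the scale $N^3$.

\begin{proof}
Write $d=d(m)$. In (a) we may pass to a subsequence on which Theorem~\ref{th:limit}(a) applies with some $k>d$. In the first $m$ moments, every path with different multisets has $r\le d+1\le k$ and drops out. Hence these moments of $\nu_{k,\tau}$ and $\nu_\infty$ agree.

For (b) we have to rule out cancellations between paths. Replace $m$ by the least integer with the same $d$. Then two multisets of $m-1$ rational numbers with $\Delta_1=\dots=\Delta_d=0$ must coincide. Let $F_\beta(u,v)$ be the left side of (\ref{eq:model}) for the phases $\alpha_0+\dots+\alpha_dj^d+\beta j^{d+1}$, and let $F_\infty(u,v)$ be the same for independent phases. On functions bounded by one, both are Lipschitz in the $L^2$ norm, uniformly in $\beta$. In particular $F_\beta$ is continuous and $2\pi$-periodic in $\beta$.

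Let $c_R(u)$ be the coefficient of $\ee^{iR\beta}$ in $F_\beta(u,u)$. For a trigonometric polynomial $u$ it is the total weight of the paths with
\eq{
\Delta_1=\dots=\Delta_d=0,\qquad\Delta_{d+1}=R.
\label{eq:pte}}
By the definition of $d$ there is such a path with some $R\ne0$, since a translation makes $l_m=0$. Take an even trigonometric polynomial $g$ with $0<g<1$, whose Fourier coefficients are nonnegative and are positive on the steps of this path. Then $c_R(g)>0$.

We now replace $g$ by an indicator function. Let $G(\theta,\phi)$ be the indicator of $\cos\phi>\cos\pi g(\theta)$, whose average over $\phi$ is $g(\theta)$. For an integer $K$, the function $G(\theta,K\theta)$ is the indicator of a symmetric finite union of arcs $S_K$. We claim that
\eq{
c_R(1_{S_K})\to c_R(g)\qquad(K\to\infty).
\label{eq:osc}}
The curves $(\theta,K\theta)$ equidistribute in $\TT^2$, and $G$ is Riemann integrable. By the Lipschitz property, it suffices to prove (\ref{eq:osc}) with $G$ replaced by one of its Fej\'er means and $g$ by the $\phi$-average of that mean.

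For large $K$ the paths then come from a fixed finite list of the form $j_i=j_i^0+Kj_i^1$, $l_i=l_i^0+Kl_i^1$, with $l_m^0=l_m^1=0$. Such a path satisfies (\ref{eq:pte}) for large $K$ only if it does so identically in $K$. Suppose that it does, and that $j_i^1\ne l_{i'}^1$ for some $i,i'$. Choose a rational $K$ for which $j_i=l_{i'}$, and cancel this pair. We obtain a rational solution of (\ref{eq:pte}) of size $m-1$ with $R\ne0$, which is impossible. So all $j_i^1$ and $l_i^1$ vanish. Only the $\phi$-average contributes, and (\ref{eq:osc}) follows.

Fix $S=S_K$ with $c_R(1_S)\ne0$. Then $F_\beta(1_S,1_S)$ is not constant, so we can fix $\beta$ such that
\[
Z(v)=F_\beta(1_S,v)-F_\infty(1_S,v)
\]
satisfies $Z(1_S)\ne0$. Note that $Z(0)=Z(1)=0$.

It remains to realize this by a quench. Take $A=x(1,S)$, so that $A_1=S$. Since $E(I)$ is a non-integer power of $I$, there is $\tau>0$ with $-\tau E^{(d+1)}(1)/(d+1)!=\beta$ modulo $2\pi$. Choose a polynomial $W$, bounded below, such that $W(x(1,\theta))$ is bounded by two in modulus and close to $-1_S$ in $L^1(\TT)$. Then
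\[
z=\int\dd s\,Z\big(1_{\{W(x(1,\cdot))\le s\}}\big)
\]
is close to $Z(1_S)$, and so is nonzero.

Put $V_0=V+\epsilon W$. As $\epsilon\to0^+$ we have $\mu\to E(1)$, and $\Omega_I$ is the set where $W\le s=(\mu-E(I))/\epsilon$. Only partly filled orbits contribute to $\nu_{d,\tau}-\nu_\infty$, and on these $s$ stays bounded. By dominated convergence, the $m$th moments of $\nu_{d,\tau}$ and $\nu_\infty$ differ by $\epsilon\,[z+o(1)]/E'(1)$. This is nonzero for small $\epsilon$.
\end{proof}

\medskip

The quench just constructed depends on $m$. We show next that every fixed quench displays the entire hierarchy, provided that one counts near the edge. Let $I_*$ be the largest action on $\Omega$. Then $x_*=x(I_*,0)$ is the rightmost point that the classical gas can reach.

\begin{theorem}\label{th:edge}
There is $a_0<x_*$ with the following property. Let $A\subset(a_0,\infty)$ contain a subinterval of $(a_0,x_*)$ of positive length. Then for every $k\ge1$ there are $c,C>0$ such that, for all $L\ge1$,
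\eq{
c\,L^{-k(k-1)/2}\le\nu_k\big([1-\ee^{-L},1]\big)\le C\,L^{-k(k-1)/2},\qquad
\nu_\infty\big([1-\ee^{-L},1]\big)\le C\ee^{-cL}.
}
In particular, $\nu_1,\nu_2,\dots$ and $\nu_\infty$ are all different.
\end{theorem}

The quantity estimated here is the fraction of the occupied orbitals that lie inside $A$ up to a probability $\ee^{-L}$. As for Lifshitz tails \cite{PF}, it is controlled by rare configurations of the phases. We write
\eq{
Q=1_{[1-\ee^{-L},1]}\big(\Gamma(S,S')\big),\qquad \cN_L(S,S')=\EE\,Q_{00}.
}
Since $\cN_L$ decreases with $L$, it is enough to estimate it for large integers $L$.

\begin{lemma}\label{lem:lower}
If $S$ and $S'$ each contain an arc of length $6\gamma$, then on plateau $k$ one has $\cN_L(S,S')\ge c(\gamma,k)L^{-k(k-1)/2}$ for $L\ge1$.
\end{lemma}

\begin{proof}
Let $\theta_0$ and $\theta_0'$ be the centers of the arcs. With $\sinc z=\sin z/z$ and $R=kL/\gamma$, define
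\[
w_n=\ee^{i\theta_0n}\,\sinc(\gamma n)\,[\sinc(n/R)]^{kL}.
\]
This sequence has spectrum within $2\gamma$ of $\theta_0$. Also $w_0=1$ and $\|w\|^2\le\sum_n\sinc^2(\gamma n)=\pi/\gamma$. The event
\[
|\theta_0-\alpha_1-\theta_0'|\le\gamma\pmod{2\pi},\qquad
|\alpha_j|\le\frac{L R^{-j}}{\ee^2k}\quad(2\le j\le k)
\]
has probability $c\prod_{j=2}^kL^{1-j}=cL^{-k(k-1)/2}$. On it, $\Psi(n)=\sum_{j=2}^k\alpha_jn^j$ obeys $|\Psi(n)|\le\ee^{-2}L\max(1,|n|/R)^k$.

In $D^*w$, replace the factor $\ee^{-i\Psi}$ by $\sum_{s<L}(-i\Psi)^s/s!$. Multiplication by this polynomial preserves square integrability and exponential type. By the Paley--Wiener theorem, the new sequence has spectrum within $2\gamma$ of $\theta_0-\alpha_1$, and hence in $S'$. The error at site $n$ is at most $|\Psi(n)|^L|w_n|/L!\le\ee^{-L}|\sinc(\gamma n)|$. Therefore
\[
\langle w,(1-\Gamma)w\rangle=\|(1-\Pi_{S'})D^*w\|^2\le\pi\ee^{-2L}/\gamma .
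\]
It follows that $\|(1-Q)w\|^2\le\pi\ee^{-L}/\gamma\le1/4$ for large $L$. Then $1=w_0\le Q_{00}^{1/2}\|w\|+1/2$, so $Q_{00}\ge\gamma/4\pi$ on this event.
\end{proof}

For upper bounds we argue in the opposite direction. If $Q_{00}>0$, put $w=Q\delta_0/\|Q\delta_0\|$ and $u=\Pi_{S'}D^*w$. Then $w$ has spectrum in $S$, $u$ has spectrum in $S'$, and
\eq{
\|u\|\le\|w\|=1,\qquad w_0=Q_{00}^{1/2},\qquad\|u-D^*w\|\le\ee^{-L/2}.
\label{eq:pair}}
To exploit this, we need to know that a sequence with narrow spectrum varies slowly even where it is exponentially small. This follows from an estimate of the classical Cartan type.

\begin{lemma}\label{lem:slow}
For each $\delta\in(0,1)$ there is $\eta=\eta(\delta)\in(0,\delta)$ with the following property. Let $L\ge1$ be an integer, and let $f$ be entire with $|f(z)|\le\ee^{\eta|z|}$ and $\max_{[0,L]}|f|\ge\ee^{-\eta L}$. Then all but $\delta L$ of the integers $0\le n<L$ satisfy
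\[
|f(n)|\ge\ee^{-\delta L},\qquad|f(n+1)-f(n)|\le\delta|f(n)| .
\]
\end{lemma}

\begin{proof}
Let the maximum be attained at $x_0$. By Jensen's formula, $f$ has $M\le12\eta L$ zeros $z_i$ in $|z-z_0|\le3L$, where $z_0=x_0$. Write $f(z)=g(z)\prod_i[(z-z_i)/3L]$. Then $|g(x_0)|\ge\ee^{-\eta L}$, and the maximum principle gives $|g|\le\ee^{7\eta L}$ on $|z-x_0|\le6L$. Since $g$ has no zeros in the disc of radius $3L$, Harnack's inequality and the gradient estimate give $|\ln|g||\le C\eta L$ and $|g'/g|\le C\eta$ on $[0,L]$.

Discard the at most $5M$ integers within distance two of some $z_i$. Summing over the remaining ones,
\[
\sum_n\sum_i|n-z_i|^{-2}\le CM,\qquad\sum_n\sum_i\ln^+\frac{3L}{|n-z_i|}\le CML .
\]
After discarding $CM/\delta$ more integers, the two inner sums are at most $\delta/40$ and $\delta L/2$. For small $\eta$, the second bound gives $|f(n)|\ge\ee^{-\delta L}$.

The first bound shows that $B(x)=\sum_i(x-z_i)^{-1}$ varies by at most $\delta/10$ on $[n,n+1]$. The real and imaginary parts of $B$ are sums of Hilbert transforms of Poisson kernels (or point masses) and of Poisson kernels. By the weak $(1,1)$ inequality, the set of real $x$ with $|B(x)|>\delta/10$ has measure at most $CM/\delta$. So with $CM/\delta$ further exceptions, $|f'/f|\le\delta/5+C\eta\le\delta/2$ on $[n,n+1]$. This gives the second inequality. The total number of exceptions is at most $C\eta L/\delta$, which is below $\delta L$ for small $\eta$.
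\end{proof}

\begin{lemma}\label{lem:upper}
Let $\theta_1,\dots,\theta_r\in\TT$ be distinct. There is $\eta>0$ such that, uniformly for $S\subset[-\eta,\eta]$ and $S'\subset\bigcup_s[\theta_s-\eta,\theta_s+\eta]$, one has $\cN_L(S,S')\le C_kL^{-k(k-1)/2}$ on every plateau $k$, and $\cN_L(S,S')\le C\ee^{-cL}$ for independent phases.
\end{lemma}

\begin{proof}
Take $\delta$ small in terms of the $\theta_s$, and put $\eta_1=\eta(\delta)$. Let $\eta\le\eta(\eta_1/2)$ be small enough that the $r$ arcs are disjoint. Suppose that $Q_{00}\ge\ee^{-2\eta L}$, and take $w,u$ as in (\ref{eq:pair}). Their Fourier integrals have the form
\[
w_n=f(n),\qquad u_n=\sum_{s=1}^r\ee^{i\theta_sn}g_s(n),
\]
with entire functions $f$ and $g_s$ bounded by $\ee^{\eta|z|}$. Lemma~\ref{lem:slow} applies to $f$ with parameter $\eta_1/2$. Each $g_s$ is either below $\ee^{-\eta_1L}$ on $[0,L]$, or satisfies the lemma with parameter $\delta$.

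At the non-exceptional sites $|w_n|\ge\ee^{-\eta_1L/2}$. For large $L$, both $\ee^{-\eta_1L}$ and $\ee^{-L/2}$ are then below $\delta|w_n|$. Put $G_s=\ee^{i\theta_sn}g_s(n)$. For all but $C\delta L$ of the integers $0\le n<L$, Eq.~(\ref{eq:pair}) gives
\eq{
\ee^{-i\Phi_{n+j}}\,w_n=\sum_s\ee^{i\theta_sj}G_s+O\Big(\delta|w_n|+\delta\sum_s|G_s|\Big),\qquad0\le j\le r,
\label{eq:local}}
with constants that depend only on the $\theta_s$. Inverting the Vandermonde matrix in the first $r$ equations shows that $\sum_s|G_s|\le C|w_n|$.

Let $\sum_jc_jz^j=\prod_s(z-\ee^{i\theta_s})$, so that $|c_0|=1$ and $\sum_j|c_j|\le2^r$. Summing (\ref{eq:local}) against $c_j$ removes the $G_s$ and leaves $|\sum_jc_j\ee^{i(\Phi_n-\Phi_{n+j})}|\le C\delta$. We average over all $n$ and obtain
\[
\Big|c_0+\sum_{j=1}^rc_jW_j\Big|\le C\delta\le\frac12,\qquad
W_j=\frac1L\sum_{n=0}^{L-1}\ee^{i(\Phi_n-\Phi_{n+j})}.
\]
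Consequently
\eq{
\cN_L(S,S')\le\ee^{-2\eta L}+\sum_{j=1}^r\mathrm{Prob}\big(|W_j|\ge2^{-r-1}\big).
}

For independent phases the terms of $W_j$ are independent and centered, and Hoeffding's inequality gives the claim. On plateau $1$ there is nothing to prove. On plateau $k\ge2$, the difference $\Phi_n-\Phi_{n+j}$ is a polynomial of degree $k-1$ in $n$. Its coefficients arise from $\alpha_1,\dots,\alpha_k$ through a triangular integer matrix with nonzero diagonal, so they are again independent and uniform. Hence $L^{2s}\EE|W_j|^{2s}$ counts the pairs of $s$-tuples in $\{0,\dots,L-1\}$ whose power sums agree up to order $k-1$. By Vinogradov's mean value theorem \cite{Wooley,BDG}, this number is $O(L^{2s-k(k-1)/2})$ once $s$ is large enough in terms of $k$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:edge}]
By (\ref{eq:nu}), the quantities in question equal $\int_0^{I_*}\cN_L(A_I,\Omega_I)\,\dd I$. The orbit $I_*$ contains no interior point of $\Omega$. Hence $V_0-V=\mu-E(I_*)$ on $\Omega_{I_*}$, which is therefore a finite set $\{\theta_1,\dots,\theta_r\}$.

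Take $\eta$ from Lemma~\ref{lem:upper}. As $a_0\to x_*$, the region $\{I\le I_*,\ x\ge a_0\}$ shrinks to the point $(I_*,0)$. Since $\Omega$ is compact, we can choose $a_0$ so that the lemma applies to every orbit $I\le I_*$ that meets $A$. This gives the upper bounds.

The sea $\Omega$ has interior points with action arbitrarily close to $I_*$. So there is an interval of orbits on which both $A_I$ and $\Omega_I$ contain arcs of a fixed length. Lemma~\ref{lem:lower} gives the lower bound.
\end{proof}

\medskip

We finally turn to cuts through the bulk. These can be handled when $V_0-V$ is monotone, which includes the sudden displacement $V_0(x)=V(x-b)$ of a convex trap.

\begin{theorem}\label{th:shift}
Let $V_0-V$ be monotone and let $A$ be a half-line. Assume that $0<|A_I|<1$ and $0<|\Omega_I|<1$ for some $I$. Then $\nu_k\ne\nu_\infty$ for every $k$. Moreover, for all $q>0$ outside a countable set, the limit of $S_q/N$ on every plateau differs from its equilibrium value.
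\end{theorem}

Here $A_I$ and $\Omega_I$ are single arcs, for which the equilibrium tail can be bounded without any smallness assumption. The argument uses averaging over a rank-one parameter, an idea from localization theory \cite{AM}.

\begin{lemma}\label{lem:arcs}
For independent phases and arcs with $|S|+|S'|\le1$, one has $\cN_L(S,S')\le C\ee^{-L/40}$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $M=\lfloor\ee^{L/20}\rfloor$ be large. Multiplying $D$ by $\mathrm{diag}(\ee^{i\theta j})$ does not change its law, so each arc may be rotated freely. We take $S=[-\phi,\phi]$, with $S'$ outside its interior. Remove from both arcs the points within $M^{-1/2}$ of $\pm\phi$. This changes $\Gamma$ by an operator whose range projection has trace $\cT$ at most $CM^{-1/2}$. It therefore changes $\cN_L$ by at most $CM^{-1/2}$. It now suffices to show that $Q_{00}\ge M^{-2}$ has probability $O(M^{-5})$.

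On this event take $w,u$ as in (\ref{eq:pair}). Multiply both by $\vartheta(j/M)$, where $\vartheta\in C_c^\infty(-1,1)$ is fixed, with $0\le\vartheta\le1$ and $\vartheta(0)=1$. Regard the results $w',u'$ as vectors on a ring of $2M+1$ sites. Let $B$ project on the Fourier modes of the ring that lie in $[-\phi,\phi]$. It is a real symmetric matrix.

The Fourier transform of the cutoff decays faster than any power on the scale $1/M$, while we left a margin $M^{-1/2}$. Hence $\|(1-B)w'\|+\|Bu'\|\le CM^{-10}$. Together with (\ref{eq:pair}), this gives
\eq{
\|BD^*Bw'\|\le CM^{-10},\qquad\|Bw'\|\ge\frac{1}{2M}.
\label{eq:small}}

The polynomial $Y(z)=\det[B\,\mathrm{diag}(z)B+1-B]$ has degree at most one in each $z_i$, and $Y(1,\dots,1)=1$. At $z_i=\ee^{-i\Phi_i}$ it is almost surely nonzero. So $BD^*B$ has an inverse $G$ on the range of $B$, which we extend by zero. The matrix $G$ is symmetric, and therefore
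\[
G_{ii}=\frac{\partial_iY}{Y},\qquad
G_{ij}^2=\frac{\partial_iY}{Y}\frac{\partial_jY}{Y}-\frac{\partial_i\partial_jY}{Y}.
\]
With the other variables fixed, $\partial_iY/Y$ is either zero or of the form $1/(z_i-z)$ with a constant $z$. Its modulus thus exceeds $M^7$ with probability at most $CM^{-7}$. The same holds for $\partial_i\partial_jY/\partial_jY$, unless $\partial_jY$ vanishes identically, in which case the last term above is absent. Outside an event of probability $CM^{-5}$, all entries of $G$ are therefore at most $2M^7$, and $\|G\|\le CM^8$. But (\ref{eq:small}) requires $\|G\|\ge cM^9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shift}]
Let $J_L=(\ee^{-L},1-\ee^{-L})$, and consider $\cT1_{J_L}(\Gamma(S,S'))$ on a plateau or for independent phases. It is unchanged when $S$ and $S'$ are exchanged, because $\cT$ is a trace and $D^*$ has the law of $D$. It is also unchanged when $S'$ is complemented, which turns $\Gamma$ into $\Pi_S-\Gamma$.

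Starting from $(A_I,\Omega_I)$, we may therefore arrange that $S$ is the shortest among the two arcs and their complements. Then
\[
\cT1_{J_L}(\Gamma(S,S'))=|S|-\cN_L(S,S')-\cN_L(S,\TT\setminus S'),
\]
and Lemma~\ref{lem:arcs} covers both subtracted terms. By continuity, the assumption of the theorem holds on an interval of orbits, where Lemma~\ref{lem:lower} applies. Integrating over $I$, we find for large $L$
\eq{
\nu_\infty(J_L)-\nu_k(J_L)\ge c_kL^{-k(k-1)/2}-C\ee^{-L/40}>0 .
\label{eq:diff}}
This proves the first claim.

Let $\varrho$ be the image of $\nu_\infty-\nu_k$, restricted to $(0,1)$, under $y=|\ln[\zeta/(1-\zeta)]|$. By (\ref{eq:diff}) it is a nonzero finite signed measure. For $q\ne1$ the two limits of $S_q/N$ differ by
\[
\frac{g(q)-q\,g(1)}{1-q},\qquad g(q)=\int\ln(1+\ee^{-qy})\,\dd\varrho(y).
\]
The function $g$ is bounded and analytic on $(0,\infty)$. If the numerator vanished identically, boundedness would force $g\equiv0$. Letting $q\to\infty$ would give $\varrho(\{0\})=0$, and differentiating would give
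\[
\int\frac{qy}{1+\ee^{qy}}\,\dd\varrho(y)=0\qquad\text{for all }q>0 .
\]
In the variable $\ln y$ this is a convolution with a positive, exponentially decaying kernel. The Fourier transform of that kernel is analytic and has only isolated zeros, so $\varrho=0$, a contradiction. For each $k$ the numerator therefore has only countably many zeros.
\end{proof}

\medskip

In summary, the extensive part of the FCS of fermions released into an anharmonic polynomial well is given by Eq.~(\ref{eq:nu}) on every polynomial time scale. Each factor of $N$ in time randomizes one more derivative of the single-particle spectrum. Any fixed number of cumulants reaches equilibrium after finitely many such steps. For the subsystems of Theorems~\ref{th:edge} and \ref{th:shift}, the full distribution does not. Near the edge, the $k$th plateau is identified by the exponent $k(k-1)/2$, which is independent of both traps.

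Some questions remain open. We have proved that the plateaus are pairwise different only near the edge, and we expect this for every subsystem that cuts a partly filled orbit. The von Neumann entropy converges on each plateau by Theorem~\ref{th:limit}, but we have not shown that $q=1$ lies outside the exceptional set of Theorem~\ref{th:shift}. It would also be interesting to resolve the subextensive fluctuations for $1\ll t\ll N$, which should connect the first plateau to the random-matrix statistics of the ground state.

\end{document}
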